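\documentclass[11pt,twoside]{article}

\usepackage{a4wide}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bpr}{\noindent{\em Proof. }}
\newcommand{\epr}{\hfill$\Box$\par\medskip}

\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\one{\mathbf{1}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cJ{\mathcal{J}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf On the Limits of Line Sum Optimization\\ with Bounded Row Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Onn solved the {\em column sum optimization problem} over $m\times n$ $(0,1)$-matrices with
prescribed row sums at most $b$ by a shortest path computation on $O(m^{b+2}n^2)$ vertices.
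We determine how fast $b$ may grow if this method, or any linear programming formulation,
is to keep polynomial size. For square matrices the answer is exactly $b=O(\log m)$, and
the problem is solvable in time $6^b$ times a polynomial. For the more general
{\em line sum optimization problem} the answer is exactly $b=O(1)$: for fixed $b$ and large
$m$, the smallest formulation has size between $m^{2b/3-2}$ and $O(m^{b+1}n)$. These bounds use
no complexity assumption. We also show that the line sum problem is W[1]-hard with parameter $b$.
\end{abstract}

\section{Introduction}

Throughout, $A$ is an $m\times n$ matrix with entries $0$ and $1$, its $i$th row sum is $r_i(A)$,
and its $j$th column sum is $c_j(A)$. We write $[n]$ for $\{1,\dots,n\}$, and $\one(\cdot)$ for
the indicator of a condition. We study two problems, each with a bound $1\leq b\leq n$ on the row sums.

\vskip.2cm\noindent{\bf Column Sum Optimization.}
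The input consists of $r=(r_1,\dots,r_m)\in[b]^m$ and functions
$f_1,\dots,f_n:\{0,\dots,m\}\to\Z$. Minimize $\sum_jf_j(c_j(A))$ over the matrices with row sums $r$.

\vskip.2cm\noindent{\bf Line Sum Optimization.}
The input consists of functions $f_j$ as above and $g_1,\dots,g_m:\{0,\dots,b\}\to\Z$. Minimize
$\sum_ig_i(r_i(A))+\sum_jf_j(c_j(A))$ over the matrices with all row sums at most $b$.

\vskip.2cm
As an example of the first problem, let $m=n=b=3$, $r=(3,1,1)$, $f_1(x)=(x-3)^2$, $f_2(x)=(x-2)^2$
and $f_3(x)=x^2$. The column sums $(3,2,0)$ have the right total but cannot be attained,
since the first row is full. The optimal value is $2$, attained by
$$A=\begin{pmatrix}1&1&1\\1&0&0\\1&0&0\end{pmatrix}.$$

Onn \cite{Onn1} proved that the column sum problem is polynomial for each constant $b$, by
reducing it to a shortest path problem with $O(m^{b+2}n^2)$ vertices. We ask whether $b$ can
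be removed from the exponent, and how large it can then be.

To state lower bounds, let $\xi(A)$ be the vector of all the indicators $\one(r_i(A)=x)$ and
$\one(c_j(A)=x)$. The objectives above are linear functions of $\xi(A)$, with
coefficients $g_i(x)$ and $f_j(x)$. So the two problems are linear optimization over the polytopes
\begin{align*}
\cC(r,n)&:=\operatorname{conv}\{\xi(A):r_i(A)=r_i\text{ for all }i\},\\
\cL(m,n,b)&:=\operatorname{conv}\{\xi(A):r_i(A)\leq b\text{ for all }i\}.
\end{align*}
A {\em formulation} of a polytope $P$ is a system of linear equations and inequalities whose
solution set maps affinely onto $P$. Its {\em size} is the number of inequalities, and the least
size is the {\em extension complexity} $\xc(P)$. A shortest path reduction of the kind used in
\cite{Onn1} gives a formulation with one inequality per edge, so a lower bound on $\xc$
applies to all such reductions.

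\begin{theorem}\label{column}
The following hold for column sum optimization with row sums at most $b$.
\begin{enumerate}
\item
It is solvable in time $6^b$ times a polynomial in the input size, and
$\xc(\cC(r,n))\leq6^b(m+n)^{O(1)}$. The polynomials do not depend on $b$.
\item
There is a constant $\alpha>0$ such that for all sufficiently large $b$, all $n\geq b$ and all
$m\geq b^3$, some $r\in[b]^m$ has $\xc(\cC(r,n))\geq2^{\alpha b}$.
\end{enumerate}
\end{theorem}

Our main result is that once the row sums are optimized too, $b$ has to stay in the exponent.

\begin{theorem}\label{line}
The following hold for line sum optimization with row sums at most $b$.
\begin{enumerate}
\item
For each fixed $b$ it is solvable in polynomial time, and $\xc(\cL(m,n,b))=O(m^{b+1}n)$.
\item
For each fixed $b\geq2$, all sufficiently large $m$ and all $n\geq b$, we have
$\xc(\cL(m,n,b))\geq m^{2b/3-2}$.
\item
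It is W[1]-hard with parameter $b$, even when $n=b$ and the function values are bounded
by a polynomial in $m$.
\end{enumerate}
\end{theorem}

By Part 3, unless FPT${}={}$W[1], no algorithm solves the line sum problem in time a computable
function of $b$ times a fixed polynomial. For formulations we obtain exact thresholds.

\begin{corollary}\label{threshold}
Let $n=m$ and $b=b(m)\leq m$. The polytopes $\cC(r,m)$, $r\in[b]^m$, all have formulations of size
polynomial in $m$ if and only if $b=O(\log m)$. The polytopes $\cL(m,m,b)$ have such formulations
if and only if $b=O(1)$.
\end{corollary}

The {\em degree sequence optimization problem} over a graph $H\subseteq K_{m,n}$ is the line sum
problem with $b=n$ in which ones are allowed only at the edges of $H$. It is polynomial for fixed
$n$ by Deza and Onn \cite{DO}. Let $\cD(H)$ be the convex hull of the corresponding vectors $\xi(A)$.
Here our method determines the worst case exponent up to an additive constant.

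\begin{theorem}\label{host}
Fix $n\geq4$ and $\varepsilon>0$. Every $H\subseteq K_{m,n}$ has $\xc(\cD(H))=O(m^{n+1})$, and for
all sufficiently large $m$ some $H\subseteq K_{m,n}$ has $\xc(\cD(H))\geq m^{n-2-\varepsilon}$.
\end{theorem}

The line sum problem with unrestricted row sums was conjectured to be polynomial in
\cite{Onn1,KO}. (In \cite{Onn1} the number of ones is also prescribed; we omit this, as in
\cite{KO,Onn2}.) Kouteck\'y and Onn \cite{KO} solved the uniform and monotone cases,
and Onn \cite{Onn2} recently proved that the general case is NP-hard. In his reduction the row
sums grow with the instance, so it leaves open whether $b$ can be removed from the exponent. We
borrow from it the penalty that pushes the ones of each row to the left.

Gutin, Kim, Soleimanfallah, Szeider and Yeo \cite{GKSSY} found a contrast like the one between
Theorems \ref{column} and \ref{line} for factors of graphs $H\subseteq K_{m,n}$ with lists of
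allowed degrees. With parameter $n$, that problem is fixed-parameter tractable if the row sums are
prescribed, and W[1]-hard in general. Their algorithm needs few columns, whereas ours allows any
number. Their hardness proof relies on the missing edges of $H$, which we do not have in
Theorem \ref{line}. Parameterized lower bounds on extension complexity were proved for
independent sets by Gajarsk\'y, Hlin\v en\'y and Tiwary \cite{GHT}.

Theorem \ref{column} combines Ryser's criterion with color coding \cite{AYZ} and with Rothvoss's
theorem on the matching polytope \cite{Rot}. The other bounds on $\xc$ from below rest on Lemma
\ref{pair}, which shows that a certain polytope of pairwise sums or differences needs almost one
inequality per vertex. Its proof follows the general plan of Chan, Lee, Raghavendra and Steurer
\cite{CLRS}, in which a small hard instance is planted at random so that all slack functions
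of a given formulation become simple on it. We plant by a random linear map.

Two questions remain open. We do not know the right coefficient of $b$, between $2/3$ and $1$, in
the exponent of Theorem \ref{line}. Also, Part 2 of Theorem \ref{column} bounds formulations and
not running times. In view of the recent subexponential algorithms for Hamiltonicity and for set
cover with small sets \cite{KKN}, the factor $6^b$ in the running time might be reducible to $2^{o(b)}$.

\section{Proofs}

Call a function of $A$ {\em separable} if it has the form $\sum_ig_i(r_i(A))+\sum_jf_j(c_j(A))$,
that is, if it is affine in $\xi(A)$. We use three standard facts.

First, $\xc$ does not increase on passing to a face or to an affine image.
Second, if a separable function is nonnegative on the matrices of a face, then those on which it
vanishes again form a face. In particular, restricting line sums to lists of allowed values defines
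a face. Third, suppose the edges of an acyclic digraph assign values to line sums, each
source-sink path assigns every line sum once, and the assignments made by these paths are exactly
the feasible ones. Then the unit flows give a formulation with one inequality per edge, and a
shortest path gives optimal line sums. A matrix with these sums is then found in polynomial time
by network flows, see \cite{Onn1}.

\subsection{The column sum problem}

Given $r$, put $d_j:=|\{i:r_i\geq j\}|$ and $D_j:=d_1+\cdots+d_j$. We need three known results.

\begin{proposition}\label{Ryser}{\bf\cite{Rys}}
Nonnegative integers $c_1,\dots,c_n$ are the column sums of a $(0,1)$-matrix with row sums $r$ if
and only if their total is $D_n$ and, for each $i\in[n]$, the $i$ largest of them total at most $D_i$.
\end{proposition}

\begin{proposition}\label{hash}{\bf\cite{NSS}}
In time $O(3^bn^{O(1)})$ one can list a family of maps $\chi:[n]\to[b]$ such that every $b$-subset
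of $[n]$ is mapped injectively by some member of the family.
\end{proposition}

\begin{proposition}\label{matching}{\bf\cite{Rot}}
For even $b$, the convex hull of the incidence vectors of the perfect matchings of $K_b$ has
extension complexity $2^{\Omega(b)}$.
\end{proposition}

\noindent{\em Proof of Theorem \ref{column}, Part 1.}
As observed in \cite{Onn1}, we have $D_b=D_n$, so only the inequalities with $i\leq b$ in Proposition
\ref{Ryser} matter. Hence a tuple $c$ with total $D_n$ is feasible if and only if there are
$\tau\in\{0,\dots,m\}$ and distinct columns $j_1,\dots,j_b$, called {\em leaders}, such that
\begin{equation}\label{leaders}
c_{j_1}\geq\cdots\geq c_{j_b}\geq\tau,\qquad c_j\leq\tau\ \text{ for all other }j,\qquad
c_{j_1}+\cdots+c_{j_i}\leq D_i\ \text{ for }i\in[b].
\end{equation}
We vary the order in which the columns are read, so that the leaders arrive already sorted.

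Let $\cJ$ consist of the sets $\chi^{-1}(S)\cup(\chi^{-1}(a)\cap[j])$, where $\chi$ is in the family of
Proposition \ref{hash}, $S\subseteq[b]$, $a\in[b]$ and $0\leq j\leq n$. Then $|\cJ|=O(6^bn^{O(1)})$.
For any distinct $j_1,\dots,j_b$ we can pass from $\emptyset$ to $[n]$ within $\cJ$, adding one
column at a time, so that $j_1,\dots,j_b$ are added in this order. Indeed, take $\chi$ injective on
them, and add the classes $\chi^{-1}(\chi(j_1)),\dots,\chi^{-1}(\chi(j_b))$ in turn, each in increasing order.

The digraph has vertices $(J,\tau,i,x,p,s)$ with $J\in\cJ$, $0\leq i\leq b$, $0\leq\tau,x\leq m$ and
$0\leq p,s\leq D_n$. Here $J$ is the set of columns read so far and $s$ is the total of their sums.
Among them are $i$ leaders, whose sums total $p$ and the last of which has sum $x$.
Whenever $j\notin J$ and $J':=J\cup\{j\}\in\cJ$, we include the following edges, which assign
$c_j=y$ and have length $f_j(y)$:
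\begin{align*}
(J,\tau,i,x,p,s)&\to(J',\tau,i,x,p,s+y)&&\text{if }0\leq y\leq\tau,\\
(J,\tau,i,x,p,s)&\to(J',\tau,i+1,y,p+y,s+y)&&\text{if }i<b,\ \tau\leq y\leq x,\ p+y\leq D_{i+1}.
\end{align*}
Edges of length $0$ join the source to all $(\emptyset,\tau,0,m,0,0)$, and all $([n],\tau,b,x,p,D_n)$ to the sink.

Every source-sink path assigns each column once and gives a tuple with total $D_n$ satisfying
\eqref{leaders}. Every such tuple comes from a path, by the property of $\cJ$.
The digraph has $6^b(m+n)^{O(1)}$ edges and can be built within the same bound, which proves both claims.
\epr

\noindent{\em Part 2.}
Decreasing $b$ by one if needed, assume that it is even. Number the edges of $K_b$ by $1,\dots,\kappa$,
where $\kappa:=\binom b2$. Take $2\kappa$ rows of sum $j$ for each $j\in[b-1]$, and let all
other rows have sum $b$. Since $m\geq b^3$, this is possible, and $d_j=m-2\kappa(j-1)\geq1$ for $j\in[b]$.
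For $i\in[b/2]$ the intervals $I_i:=[d_{2i},d_{2i-1}]$ are disjoint, with centers
$a_i:=d_{2i}+\kappa$ and radius $\kappa$.

Allow a column $j\in[b]$ only the sums $a_i+e$, where $j$ is the smaller end of edge $e$,
and $a_i-e$, where $j$ is the larger end of edge $e$, for any $i$. Allow the other columns only the
sum $0$. Next, Proposition \ref{Ryser}, applied to the columns with sum above $\tau$, shows that
$$\sum_j\max\{c_j-\tau,0\}\ \leq\ \sum_j\max\{d_j-\tau,0\}$$
for every $\tau$. Require equality for $\tau=d_{2i}$ and $\tau=d_{2i}-1$, for all $i\in[b/2]$.
These conditions define a face of $\cC(r,n)$.

Subtracting the two equalities for $i$ shows that exactly $2i$ columns have $c_j\geq d_{2i}$.
Either equality then shows that their sums total $D_{2i}$. Thus each $I_i$ contains exactly two column
sums, with total $2a_i$. They are $a_i+e$ and $a_i-e$ for some $e$, so the two columns are the ends
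of $e$. These $b/2$ edges form a perfect matching of $K_b$. Its incidence vector is linear in
$\xi(A)$, as its entry at an edge $e$ with smaller end $j$ is $\sum_i\one(c_j=a_i+e)$.

Conversely, given a perfect matching $e_1,\dots,e_{b/2}$, give the smaller and larger ends of $e_i$ the
sums $a_i+e_i$ and $a_i-e_i$. This tuple satisfies Proposition \ref{Ryser} and lies in the face.
So the face maps onto the perfect matching polytope, and Proposition \ref{matching} applies.
\epr

\subsection{A polytope of pairwise sums and differences}

Let $X$ be a finite subset of an abelian group and let $\sigma\in\{1,-1\}$. To each $z\in X^k$
associate the vector of all the indicators
$$\one(z_t=\delta)\quad(t\in[k]),\qquad\one(z_t+\sigma z_u=\delta)\quad(1\leq t<u\leq k),$$
where $\delta$ runs over the possible values. Let $\cP_\sigma(k,X)$ be the convex hull of these
$|X|^k$ vectors. Listing them gives a formulation of size $|X|^k$. We show that this is nearly
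optimal, first for vector spaces and then for intervals.

\begin{lemma}\label{field}
Fix $k\geq1$, a prime $q$ and $\varepsilon>0$, and let $N:=q^\ell$. Then
$\xc(\cP_\sigma(k,\F_q^\ell))=\Omega(N^{k-\varepsilon})$ as $\ell\to\infty$.
\end{lemma}

\bpr
View the points of $(\F_q^\ell)^k$ as $\ell\times k$ matrices $Z$. Take a formulation, and choose
for each $Z$ a solution mapping to its vector. The slack of each inequality becomes a
nonnegative function of $Z$. Add the constant function $1$, discard the zero functions, and scale the
others to have maximum $1$. We get functions $v_1,\dots,v_R$, where $R$ is at most the size plus one.
By Farkas' lemma, as in \cite{Yan}, every affine function that is nonnegative on the polytope is, as a
function of $Z$, a nonnegative combination of $v_1,\dots,v_R$. We may assume $R\leq N^k$.
Write $|v|:=\sum_Zv(Z)$.

\vskip.2cm\noindent{\em Step 1: valid inequalities.}
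Fix an integer $K\geq k(k+1)/\varepsilon$ and put $s:=kK$. Split $\F_q^{ks}=E_1\oplus\cdots\oplus E_k$ into
blocks of dimension $s$, and let $E_t^*:=E_t\setminus\{0\}$. For a $ks\times k$ matrix $W$ over $\F_q$ with
columns $W_1,\dots,W_k$ define
$$G(W):=1-\sum_t\one(W_t\in E_t^*)+\sum_{t<u}\one(W_t+\sigma W_u\in E_t^*+E_u^*).$$
If the first sum equals $j$ then the second is at least $\binom j2$, so $G(W)\geq(j-1)(j-2)/2\geq0$.
Also $G(W)\leq k^2$. Every element of $E_t^*+E_u^*$ has two nonzero blocks. Hence
\begin{equation}\label{zeros}
G(0)=1,\qquad G(aw^\top)=0\quad\text{whenever }a\in E_t^*,\ w\in\F_q^k,\ w_t\neq0.
\end{equation}
For every $ks\times\ell$ matrix $B$, each term of $G(BZ)$ depends on only one of the vectors $Z_t$ and
$Z_t+\sigma Z_u$. So $G(BZ)$ is a nonnegative affine function on the polytope.

Let $\mu:=q^{k^2s}$ be the number of matrices $W$ and let $\eta:=1/(4k^2q^k\mu)$. Both are constants.
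Let $\theta:=N^{-\varepsilon/k}$, so that $\theta^K\leq N^{-k-1}$. Steps 2 to 4 prove the following.

\vskip.2cm\noindent{\bf Claim.} {\em Let $v$ be one of $v_1,\dots,v_R$. With probability $1-O(N^{-k-1})$,
uniformly in $v$, a uniformly random $B$ has the following property: if $v$ vanishes wherever
$G(BZ)=0$, then}
\begin{equation}\label{claim}
\sum_{Z:\,BZ=0}v(Z)\ \leq\ q^{k^2}N^\varepsilon+2q^k\eta|v|.
\end{equation}

\noindent{\em Step 2: splitting $v$.}
For $\lambda\in\F_q^k$, call $y\in\F_q^\ell$ {\em $\lambda$-heavy} if $\sum_{Z\lambda=y}v(Z)>\theta|v|$.
There are at most $1/\theta$ such $y$. Let $\Lambda(Z)$ be the set of those $\lambda$ for which $Z\lambda$
is $\lambda$-heavy. If $\Lambda(Z)$ spans $\F_q^k$, then $Z$ is determined by a basis of $\F_q^k$ and
a heavy value for each basis vector. So there are at most $q^{k^2}\theta^{-k}=q^{k^2}N^\varepsilon$ such
$Z$. As $v\leq1$, they are covered by the first term in \eqref{claim}.

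Assign to every other $Z$ a nonzero $w\in\F_q^k$ orthogonal to $\Lambda(Z)$. Let $v_w$ agree with $v$ on
the matrices assigned $w$ and vanish elsewhere. Then
\begin{equation}\label{light}
\sum_{Z:\,Z\lambda=y}v_w(Z)\leq\theta|v|\qquad\text{for all $y$ and all $\lambda$ with }\lambda^\top w\neq0,
\end{equation}
because for such $\lambda$ the sum is zero when $y$ is $\lambda$-heavy. This splitting does not depend on $B$.

\vskip.2cm\noindent{\em Step 3: large Fourier coefficients.}
Fix $w$ and let $\omega:=e^{2\pi i/q}$. For a $ks\times k$ matrix $M$ put
$$\hat v_w(M):=\sum_Zv_w(Z)\,\omega^{\tr(M^\top BZ)}.$$
This depends on $B$ only through $M^\top B$. Call $M$ {\em large} if $|\hat v_w(M)|>\eta|v|$.
Call a sequence $M_1,M_2,\dots$ {\em free} if each $M_jw$ lies outside the span of all the columns of
$M_1,\dots,M_{j-1}$.

Fix a free sequence $M_1,\dots,M_K$ and an index $j$. There is $x\in\F_q^{ks}$ with $x^\top M_i=0$ for
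$i<j$ and $x^\top M_jw\neq0$. Put $\lambda:=M_j^\top x$, so that $\lambda^\top w\neq0$. Replace $B$ by
$B+x\beta^\top$, where $\beta\in\F_q^\ell$ is uniform and independent of $B$. This preserves the distribution
of $B$ and the values $\hat v_w(M_i)$ for $i<j$. It multiplies the term of $Z$ in $\hat v_w(M_j)$ by
$\omega^{\beta^\top Z\lambda}$. For each value of the original $B$, Parseval's identity and \eqref{light} give
$$\mathbb E_\beta\,|\hat v_w(M_j)|^2\ \leq\ \sum_y\Big(\sum_{Z:\,Z\lambda=y}v_w(Z)\Big)^2\ \leq\ \theta|v|^2.$$
By Markov's inequality, the probability that $M_1,\dots,M_j$ are all large is at most $\theta/\eta^2$ times
the probability that $M_1,\dots,M_{j-1}$ are all large. Taking a union bound, the probability that for some
$w$ there is a free sequence of $K$ large matrices is at most $q^k\mu^K(\theta/\eta^2)^K=O(N^{-k-1})$.

\vskip.2cm\noindent{\em Step 4: proof of the claim.}
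Suppose that there is no such sequence. Fix $w$ and take a maximal free sequence of large matrices. Its
columns span a space of dimension at most $k(K-1)<s$, which by maximality contains $Mw$ for every large $M$.
Choose $t$ with $w_t\neq0$. As $\dim E_t=s$, some $a\in E_t^*$ has $a^\top Mw=0$ for every large $M$.
Fourier inversion gives
$$\sum_{Z:\,BZ=0}v_w(Z)-\sum_{Z:\,BZ=aw^\top}v_w(Z)
=\frac1\mu\sum_M\hat v_w(M)\big(1-\omega^{-a^\top Mw}\big)\ \leq\ 2\eta|v|,$$
since the large $M$ contribute nothing. If $v$ vanishes wherever $G(BZ)=0$, then the second sum on the left
is zero by \eqref{zeros}. Summing over $w$ proves \eqref{claim}.

\vskip.2cm\noindent{\em Step 5: counting.}
As $R\leq N^k$, for large $N$ a single $B$ has the property in the claim for all of $v_1,\dots,v_R$.
Write $G(BZ)=\sum_j\alpha_jv_j(Z)$ with $\alpha_j\geq0$. Since $G\leq k^2$ and $\max v_j=1$, we have
$\alpha_j\leq k^2$ and $\sum_j\alpha_j|v_j|\leq k^2N^k$. If $\alpha_j>0$ then $v_j$ vanishes wherever
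$G(BZ)=0$, so it satisfies \eqref{claim}. At least $N^k/\mu$ matrices $Z$ have $BZ=0$, and
$G(BZ)=1$ for each of them. Summing over these matrices,
$$\frac{N^k}{\mu}\ \leq\ Rk^2q^{k^2}N^\varepsilon+2q^k\eta k^2N^k\ =\ Rk^2q^{k^2}N^\varepsilon+\frac{N^k}{2\mu}.$$
Therefore $R=\Omega(N^{k-\varepsilon})$.
\epr

\begin{lemma}\label{pair}
Fix $k\geq1$ and $\varepsilon>0$. Then $\xc(\cP_\sigma(k,\{0,\dots,Y\}))\geq Y^{k-\varepsilon}$ for all
sufficiently large $Y$.
\end{lemma}

\bpr
We may assume $\varepsilon<1$. Let $q$ be a prime and let $\ell$ be maximal with $(2q)^\ell\leq Y$. Encode a
vector in $\F_q^\ell$ by the integer whose digits in base $2q$ are its entries, taken from $\{0,\dots,q-1\}$.
The tuples $z$ in which every $z_t$ is a code form a face. On this face, the digitwise values of
$z_t+\sigma z_u$ lie in a fixed set of $2q-1$ consecutive integers. So the integer $z_t+\sigma z_u$ determines
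them, and hence determines the corresponding combination of vectors. Thus the face maps linearly onto
$\cP_\sigma(k,\F_q^\ell)$. We have $q^\ell\geq(Y/(2q))^{\log q/\log(2q)}$, and this exponent tends to $1$ as
$q$ grows. Fix $q$ large enough and apply Lemma \ref{field} with $\varepsilon/2$.
\epr

\subsection{The line sum and degree sequence problems}

We cannot afford a column for each pair $t,u$. Instead, we store the number that belongs to a pair in a
bundle of rows, using the following observation.

\begin{lemma}\label{bundle}
For $p\in\{0,1\}^{2Y}$ put $y:=\sum_lp_l-Y$ and $Q(p):=Y^2+\sum_l(2l-1-2Y)p_l$. Then $Q(p)\geq y^2$, with
equality if and only if $p$ is nonincreasing. On the nonincreasing $p$, every function of $y$ is affine in $p$.
\end{lemma}

\bpr
The sum $\sum_l(2l-1)p_l$ consists of $Y+y$ distinct positive odd numbers. So it is at least $(Y+y)^2$, with
equality exactly when the ones of $p$ come first. This gives the first claim. For such $p$ and any $\varphi$ we
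have $\varphi(y)=\varphi(-Y)+\sum_l\big(\varphi(l-Y)-\varphi(l-Y-1)\big)p_l$.
\epr

\noindent{\em Proof of Theorem \ref{line}, Part 1.}
If some matrix has given line sums, then some matrix with these sums has the ones of its first column
in rows of largest sum. This is the usual interchange argument \cite{Rys}: if $A_{i,1}=1$, $A_{i',1}=0$ and
$r_{i'}\geq r_i$, then some column $j$ has $A_{i,j}=0$ and $A_{i',j}=1$, and flipping these four entries
preserves all line sums.

Our digraph has two stages. The first assigns $r_1,\dots,r_m$ in turn, and remembers only the multiset of values
assigned so far. It has $O(m^{b+1})$ vertices and edges. The second assigns $c_1,\dots,c_n$ in turn, and remembers
the column index and the multiset of the $m$ residual row sums. The assignment $c_j=x$ is allowed when at least $x$
residual sums are positive, and it decreases the $x$ largest by one. At the end all residual sums must be zero.
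This stage has $O(m^bn)$ vertices, each with at most $m+1$ outgoing edges. By the interchange argument, the
source-sink paths give exactly the feasible line sums.
\epr

\noindent{\em Part 2.}
Put $h:=\lfloor(b+1)/3\rfloor$ and $k:=2h-1$. Let $Y$ be a positive integer with $2k(k+1)Y\leq m$, and put $L:=kY$,
so that $4hL\leq m$. We find a face of $\cL(m,n,b)$ that maps onto $\cP_{-1}(k,\{0,\dots,Y\})$.

Split the numbers $0,\dots,3h-1$ into the triples $\{3i,3i+1,3i+2\}$, where $0\leq i<h$. Name the outer members
$\rho_{2i}:=3i$ and $\rho_{2i+1}:=3i+2$. For each pair $0\leq t<u\leq k$ take a {\em bundle} of $2Y$ rows with allowed
sums $\rho_t$ and $\rho_u$. The bundles contain $k(k+1)Y=2hL$ rows in all. Take another $2hL$ {\em spare} rows, whose
allowed sums are the middle members $3i+1$. Any remaining rows are allowed only the sum $0$, and we do not count them below.

We impose five conditions in turn. Condition $i$ is the vanishing of an integer valued separable function $\Phi_i$
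that is nonnegative on the matrices satisfying the earlier conditions. So together they define a face.

\begin{enumerate}
\item
{\em Every row has an allowed sum.} Here $\Phi_1$ counts the violations.

For $t<u$, let $p^{tu}\in\{0,1\}^{2Y}$ indicate which rows of the bundle of $t,u$ have sum $\rho_t$, and let $Y+y_{tu}$
be their number. Put $y_{ut}:=-y_{tu}$ and $x_t:=\sum_{u\neq t}y_{tu}$. Exactly $L+x_t$ rows have sum $\rho_t$.
Note that $|x_t|\leq L$ and $\sum_tx_t=0$.

\item
{\em In every row the ones come first.} Following \cite{Onn2}, take
$\Phi_2:=\sum_jjc_j-\sum_i\binom{r_i+1}2$. This works because the positions of the ones in row $i$ total at least
$\binom{r_i+1}2$, with equality exactly when they come first.

Now $c_j$ is the number of rows with sum at least $j$.

\item
{\em We have $c_{3i}=4L(h-i)$ for $0<i<h$.} Here $\Phi_3$ counts the violations.

Equivalently, each triple contains the sums of exactly $4L$ rows. Hence for $0\leq i<h$,
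$$c_{3i+1}=4L(h-i)-L-x_{2i},\qquad c_{3i+2}=4L(h-i-1)+L+x_{2i+1}.$$
So each $x_t$ is a function of a single column sum. In $\Phi_4$ we express $x_t$ in this way.

\item
{\em Every $p^{tu}$ is nonincreasing, and $y_{tu}=z_t-z_u$ for some integers $z_0=0,z_1,\dots,z_k$.} Take
$$\Phi_4:=(k+1)\sum_{t<u}Q(p^{tu})-\sum_tx_t^2.$$
By Lemma \ref{bundle},
$$\Phi_4\ \geq\ (k+1)\sum_{t<u}y_{tu}^2-\sum_tx_t^2\ =\ \sum_{t<u<w}(y_{tu}+y_{uw}+y_{wt})^2.$$
To check the identity, note that on both sides each $y_{tu}^2$ has coefficient $k-1$, and each product $y_{tu}y_{tw}$
with $u\neq w$ has coefficient $-2$. So $\Phi_4=0$ exactly when all $p^{tu}$ are nonincreasing and all the squares on the
right vanish. The latter means that $y_{tu}=z_t-z_u$, where $z_t:=y_{t0}$ for $t\in[k]$.

By Lemma \ref{bundle}, every function of a single difference $z_t-z_u$ now agrees with a separable function.
This includes the functions of $z_t=z_t-z_0$.

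\item
{\em All $z_t$ are nonnegative.} Here $\Phi_5$ is the separable function that agrees with $\sum_t\one(z_t<0)$.
\end{enumerate}

Each matrix of the face gives a tuple $z\in\{0,\dots,Y\}^k$, and every such tuple occurs. Indeed, given $z$, the numbers
$y_{tu}:=z_t-z_u$ lie in $[-Y,Y]$ and determine the sums of the bundle rows. Give the sum $3i+1$ to
$2L-x_{2i}-x_{2i+1}$ spare rows; these numbers are nonnegative and total $2hL$. Placing the ones of every row first gives
a matrix that satisfies all five conditions.

All coordinates of $\cP_{-1}(k,\{0,\dots,Y\})$ are affine on the face, so the face maps onto this polytope. Take
$Y:=\lfloor m/(2k(k+1))\rfloor$. Since $k\geq2b/3-5/3$, Lemma \ref{pair} with $\varepsilon=1/6$ gives
$\xc(\cL(m,n,b))\geq Y^{k-1/6}\geq m^{2b/3-2}$ for all large $m$.
\epr

\noindent{\em Part 3.}
Deciding whether a graph on $[\nu]$ has a clique of size $k\leq\nu$ is W[1]-hard with parameter $k$ \cite{DF}. By adding a
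universal vertex and increasing $k$ by one if needed, we may assume that $k=2h-1$ is odd.

Use the standard Sidon encoding $\gamma(v):=v+2\nu v^2$, whose values are at most $Y:=3\nu^3$. For $v\neq w$, the difference
$\gamma(v)-\gamma(w)$ determines $(v,w)$: its residue modulo $2\nu$ gives $v-w$, and we then obtain $v^2-w^2$ and so $v+w$.
Let $\Delta$ be the set of these differences over all ordered pairs of adjacent vertices, and note that $0\notin\Delta$.
The nonnegative function
$$\sum_{t=1}^k\one\big(z_t\notin\gamma([\nu])\big)+\sum_{1\leq t<u\leq k}\one(z_t-z_u\notin\Delta)$$
therefore has a zero in $\{0,\dots,Y\}^k$ if and only if the graph has a $k$-clique.

Apply the construction of Part 2 with $n=b=3h-1$ and $m=2k(k+1)Y$. Lemma \ref{bundle} gives an integer valued separable
function $\Phi_6$ that agrees with the displayed function on the face. The coefficients of $\Phi_1,\dots,\Phi_6$ are integers,
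computable in polynomial time and bounded by a polynomial in $m$. So we can compute an integer $T=m^{O(1)}$ with
$|\Phi_i(A)|\leq T-1$ for all $i$ and $A$. Take the objective $\sum_{i=1}^6T^{6-i}\Phi_i$. At any matrix, the first nonzero
$\Phi_i$, if there is one, is positive, and then the objective is positive. Hence the optimal value is $0$ if and only if the
graph has a $k$-clique. As $b=(3k+1)/2$, this is a parameterized reduction.
\epr

\noindent{\em Proof of Corollary \ref{threshold}.}
Sufficiency follows from Part 1 of each of Theorems \ref{column} and \ref{line}. If $b/\log m$ is unbounded, apply Part 2 of
Theorem \ref{column} with $\min\{b,\lfloor m^{1/3}\rfloor\}$ in place of $b$. If $b$ is unbounded, then for every constant $b_0$
the polytope $\cL(m,m,b_0)$ is a face of $\cL(m,m,b)$ for infinitely many $m$, and Part 2 of Theorem \ref{line} applies.
\epr

\noindent{\em Proof of Theorem \ref{host}.}
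For the upper bound, choose the rows one at a time and remember the $n$ partial column sums, which are assigned on a final edge
to the sink. This digraph has $O(m^{n+1})$ edges.

For the lower bound put $k:=n-2\geq2$, and name the columns $0,\dots,k$ and $*$. Let $Y:=\lfloor m/(k^2(k+1))\rfloor$ and $L:=kY$.
For each pair $0\leq t<u\leq k$, let $H$ have a bundle of $2L$ rows adjacent exactly to the columns $t,u,*$. The other rows are
isolated. Allow the bundle rows only the sums $0$ and $3$. Let $p^{tu}$ indicate the rows of sum $3$ in the bundle of $t,u$, and let
$L+y_{tu}$ be their number. This time put $y_{ut}:=y_{tu}$ and $z_t:=\frac1{k-1}\sum_{u\neq t}y_{tu}$. Then $c_t=kL+(k-1)z_t$, so
every function of $z_t$ is separable.

Pass to the face on which $c_*=\binom{k+1}2L$ and $z_1,\dots,z_k\in\{0,\dots,Y\}$. There $\sum_{t<u}y_{tu}=0$, and hence
$\sum_{t=0}^kz_t=0$. Lemma \ref{bundle}, with $L$ in place of $Y$, gives
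$$\sum_{t<u}Q(p^{tu})-(k-1)\sum_{t=0}^kz_t^2\ \geq\ \sum_{t<u}y_{tu}^2-(k-1)\sum_{t=0}^kz_t^2\ =\ \sum_{t<u}(y_{tu}-z_t-z_u)^2.$$
The equality holds because $\sum_{t<u}y_{tu}(z_t+z_u)$ and $\sum_{t<u}(z_t+z_u)^2$ both equal $(k-1)\sum_tz_t^2$.

Pass to the face on which the left side vanishes. There all $p^{tu}$ are nonincreasing and $y_{tu}=z_t+z_u$, so every function of
$z_t+z_u$ is affine. Every $(z_1,\dots,z_k)\in\{0,\dots,Y\}^k$ occurs: put $z_0:=-(z_1+\cdots+z_k)$ and $y_{tu}:=z_t+z_u$, which lies in
$[-L,L]$. So this face maps onto $\cP_1(k,\{0,\dots,Y\})$, and Lemma \ref{pair} with $\varepsilon/2$ gives the bound.
\epr

\end{document}
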